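# A Study on Which Mercer Kernels Admit Differentially Private Output Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel online learning produces a function in a reproducing kernel Hilbert space, and the simplest way to protect it is to add a random term. This paper asks for which Mercer kernels some such term, with values in the same space, gives pure differential privacy. For kernels whose eigenfunctions are bounded on average, and under two regularity conditions, the answer is exact: a perturbation exists if and only if the eigenvalues satisfy $\sum_k(\sigma_k/k)^{1/3}<\infty$. First a perturbation protecting every sample point is constructed. Then all noise distributions are ruled out when the series diverges. Matérn kernels need smoothness $\nu>d/2$, and some Mercer kernels admit no square integrable perturbation at all. Finally, a learning rate with logarithmic dependence on the confidence is derived.

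## Keywords

Online Learning, Differential Privacy, Output Perturbation, Mercer Eigenvalues, Mutual Information

## 1. Introduction

Online learning with a Mercer kernel updates a function after each sample point, and its convergence is well understood [1] [2]. Nie and Wang [3] proposed to make it $\epsilon$-differentially private [4] by adding a real Laplace variable to the output, and measured the error in the norm of the reproducing kernel Hilbert space $\mathcal H_K$. A random constant cannot hide a function, as explained in Section 2. But the proposal raises a natural question: *for which kernels is there any random element of $\mathcal H_K$ that does the job?*

Earlier work on functional outputs treats particular distributions. Gaussian processes give approximate privacy [5] [6], while no elliptical distribution gives pure privacy in infinite dimensions [7]. The closest result is that of Lin and Reimherr [8], who determine the shifts hidden by a series with independent Laplace coefficients. In a uniformly bounded Mercer basis with eigenvalues $\sigma_k$, their noise works when $\sum\sigma_k^{1/3}<\infty$.

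In finite dimensions the optimal noise is known up to logarithmic factors [9] [10], which is too coarse to give an exact criterion for existence. For prefix sums the last logarithm was recently settled, for Laplace factorizations in [11] and for all mechanisms in [12] [13]. The latter proofs work on a tree of intervals, which a general kernel does not provide. Thresholds between powers of $k$ can be anticipated from packing bounds and hierarchical mechanisms such as [14], and the Matérn smoothness $d/2$ appears in the rates of [15].

In this paper the exact condition $\sum(\sigma_k/k)^{1/3}<\infty$ is established for a broad class of kernels. The main new step is its necessity, which is proved without a tree basis and without any assumption on the shape or the moments of the noise. The same condition decides whether a private algorithm of any form can release a kernel average of $n$ points with error $O(1/n)$.

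## 2. Fundamental Principles

Let $X\subset\mathbb R^d$ be compact and $Z=X\times[-M,M]$. Let $K$ be a Mercer kernel on $X$, with $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$. The online algorithm is $f_0=0$ and

$$f_{t+1}=f_t-\eta_t\left[(f_t(x_t)-y_t)K_{x_t}+\lambda_tf_t\right].\tag{1}$$

Here $\eta_t=(t+t_0)^{-\theta}$ and $\lambda_t=(t+t_0)^{\theta-1}$, with $1/2<\theta<1$ and $t_0\ge1+(\kappa^2+1)^{1/\theta}$.

**Definition 1** *A random algorithm $A$ on $Z^n$ is $\epsilon$-differentially private if, for all samples $z,\bar z$ differing in one point and all Borel sets $\mathcal O$,*

$$\Pr\{A(z)\in\mathcal O\}\le e^\epsilon\Pr\{A(\bar z)\in\mathcal O\}.\tag{2}$$

At a prescribed time $t\ge1$, output perturbation releases

$$f_{t,\mathcal A}=f_t+b_t,\tag{3}$$

where $b_t$ is independent of the sample. If $b_t$ is a real number, as in [3], then $f_{t,\mathcal A}(x)-f_{t,\mathcal A}(x')$ contains no noise. This difference changes with the last label whenever $K_{x_{t-1}}(x)\ne K_{x_{t-1}}(x')$. So Theorem 1 of [3] fails for every nonconstant kernel, and $b_t$ must be a random function.

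Fix a probability measure $\mu$ with support $X$, not necessarily related to the data. Assume $K$ has infinite rank, with Mercer expansion $K(x,x')=\sum_k\sigma_k\phi_k(x)\phi_k(x')$, where $\sigma_1\ge\sigma_2\ge\cdots>0$ and the $\phi_k$ are orthonormal in $L^2_\mu$. For $0\le s\le1$, let $\mathcal H^s$ be the Hilbert space with orthonormal basis $\{\sigma_k^{s/2}\phi_k\}$ and norm $\|\cdot\|_s$. The main case is $\mathcal H^1=\mathcal H_K$, while $\mathcal H^0$ is the closure of $\mathcal H_K$ in $L^2_\mu$. In this basis $K_x$ has coordinates $a_k\phi_k(x)$, where

$$a_k=\sigma_k^{1-s/2}.$$

The following assumptions are used, with a constant $B\ge1$.

- **(A1)** $\sum_{k\le n}\phi_k(x)^2\le Bn$ for all $n$ and $x$.
- **(A2)** $|\phi_k(x)-\phi_k(x')|\le Bk^B|x-x'|^{1/B}$ for all $k,x,x'$.
- **(A3)** The sequence $ka_k$ is within constant factors of a monotone sequence.

Assumptions (A1) and (A2) hold for periodic translation invariant kernels whose $k$-th frequency grows at most polynomially in $k$, including kernels of mixed smoothness. They also hold for dot product kernels on spheres whose eigenvalues decrease with the degree. The criterion to be proved is

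$$\sum_k\left(\frac{\sigma_k^{2-s}}{k}\right)^{1/3}=\sum_k\frac{(ka_k)^{2/3}}{k}<\infty.\tag{4}$$

Write $I_j=\{k:2^j\le k<2^{j+1}\}$. Cutting $X$ by sufficiently small dyadic cubes, (A2) gives an integer $D\ge1$ and nested partitions $\mathcal P_L$, $L\ge1$, such that

$$\#\mathcal P_L\le2^{DL},\qquad|\phi_k(x)-\phi_k(x')|\le k^{-2}\quad\text{for }k<4^L\text{ and }x,x'\text{ in one cell of }\mathcal P_L.\tag{5}$$

## 3. Differential Privacy Analysis

In this section a perturbation is constructed under (4). First the sensitivity is measured in a suitable norm.

**Definition 2** *For $u\in\operatorname{span}\{K_x\}$ let $\|u\|_*=\inf\{\sum|c_i|:u=\sum c_iK_{x_i}\}$. A random element $b$ of $\mathcal H^s$ is admissible if $\mathbb Ee^{c\|b\|_s}<\infty$ for some $c>0$ and, for all such $u$ and all Borel sets $\mathcal O$,*

$$\Pr\{b+u\in\mathcal O\}\le e^{\|u\|_*}\Pr\{b\in\mathcal O\}.\tag{6}$$

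The next bound has the same order as the one in [3], but it holds in this stronger norm and for a change at any position. It uses the standard energy inequality for least mean squares [16].

**Lemma 1** *For every Mercer kernel, the outputs of (1) on two samples differing in one point satisfy*

$$\|f_t-\bar f_t\|_*\le C_t:=\frac{3(\kappa+1)^2M}{\sqrt{1-\theta}\,(t-1+t_0)^{2\theta-1}}.\tag{7}$$

*Hence, if $b$ is admissible, algorithm (3) with $b_t=(C_t/\epsilon)b$ is $\epsilon$-differentially private.*

*Proof.* Put $T=t-1+t_0$, $g_i=(i-1+t_0)f_i$ and $\tilde\eta_i=\eta_i(i+t_0)/(i-1+t_0)$. Then $\tilde\eta_i\le2\eta_i$ and $\tilde\eta_i\kappa^2\le1$, and (1) becomes

$$g_{i+1}=g_i-\tilde\eta_i\left(g_i(x_i)-(i-1+t_0)y_i\right)K_{x_i}.$$

For $0\le\eta\kappa^2\le1$, expanding the square gives

$$\|g-\eta(g(x)-c)K_x\|_K^2\le\|g\|_K^2+\eta\left(c^2-g(x)^2\right).\tag{8}$$

Thus $\|g_i\|_K^2\le M^2(i-1+t_0)^{3-\theta}$, and $\|f_i\|_K\le MT^{(1-\theta)/2}$ for $i\le t$.

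Let the samples differ at position $i<t$, and put $e_j=g_j-\bar g_j$. The bound on $f_i$ yields

$$\|e_{i+1}\|_*\le2(\kappa+1)MT^{3(1-\theta)/2}.$$

For $j>i$ there holds $e_{j+1}=e_j-\tilde\eta_je_j(x_j)K_{x_j}$. So (8) with $c=0$ gives $\sum_{i<j<t}\tilde\eta_je_j(x_j)^2\le\kappa^2\|e_{i+1}\|_*^2$. By the Cauchy–Schwarz inequality,

$$\|e_t\|_*\le\|e_{i+1}\|_*+\sum_{i<j<t}\tilde\eta_j|e_j(x_j)|\le\|e_{i+1}\|_*\left(1+\kappa\sqrt{\frac{2T^{1-\theta}}{1-\theta}}\right).$$

Dividing by $T$ proves (7), and privacy follows from (6). □

The noise will be an upper envelope of shifted Gaussian measures. Envelopes of densities were used to extend private algorithms in [17]. The total mass is controlled by an inequality of Tsirelson and Vitale [18].

**Lemma 2** *A bounded centered Gaussian process $(G_u)$ on a countable set satisfies*

$$\mathbb E\sup_u\exp\left(G_u-\tfrac12\mathbb EG_u^2\right)\le\exp\left(\mathbb E\sup_uG_u\right).$$

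**Theorem 1** *Under (A1)–(A3) and (4), an admissible random element of $\mathcal H^s$ exists.*

*Proof.* By (A3) and (4), $ka_k$ is comparable to a nonincreasing sequence. So $\bar a_j=\sup_{k\ge2^j}ka_k$ satisfies $\sum_j\bar a_j^{2/3}<\infty$. Let $\gamma$ be the centered Gaussian measure on $\mathcal H^s$ with diagonal covariance $\Sigma$, where

$$\Sigma_{kk}=2^ja_k^2\,\bar a_j^{-4/3},\qquad k\in I_j.$$

It exists because $\operatorname{tr}\Sigma\le\sum_j\bar a_j^{2/3}$.

For $u$ in the Cameron–Martin space, the shifted measure $\gamma_u$ has density $\mathcal L_u=\exp(\hat u-\frac12\mathbb E\hat u^2)$ with respect to $\gamma$, where $\hat u(f)=\sum_ku_kf_k/\Sigma_{kk}$. By (A1) each $K_x$ lies in this space, and $\hat K_x$ equals

$$G(x)=\sum_j\bar a_j^{2/3}2^{-j/2}\sum_{k\in I_j}\xi_k\phi_k(x)$$

with independent standard normal $\xi_k$.

Following the blocking of Salem and Zygmund [19], let $G_L$ be the part of this sum with $L\le j<2L$. Its variance is at most $2BL\bar a_L^{4/3}$. Apply the Gaussian maximal inequality at one point of each cell of $\mathcal P_L$, and use (5) inside the cells. This gives $\mathbb E\sup_x|G_L(x)|\le CL\bar a_L^{2/3}$. By monotonicity these bounds are summable over $L=1,2,4,\dots$, so

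$$\mathcal G:=\mathbb E\sup_x|G(x)|<\infty.$$

Let $V$ be the rational span of the $K_x$, with $x$ in a countable dense subset of $X$. Put $\kappa_s=\sup_x\|K_x\|_s$, $c_0=\mathcal G+\kappa_s+1$, and

$$\Psi=\sup_{u\in V}e^{-c_0\|u\|_*}\mathcal L_u\ge1.\tag{9}$$

For $\|h\|_s\le1$, completing the square gives

$$e^{\langle f,h\rangle}\mathcal L_u(f)=\mathcal L_{u+\Sigma h}(f)\exp\left(\langle u,h\rangle+\tfrac12\langle\Sigma h,h\rangle\right).$$

Take the supremum over a countable dense set of such $h$ and over $u\in V$ with $n-1\le\|u\|_*<n$. The expected supremum of $\hat u(f)+\langle f,h\rangle$ is at most $n\mathcal G+\sqrt{\operatorname{tr}\Sigma}$. So Lemma 2 yields

$$\int e^{\|f\|_s}\Psi\,d\gamma\le\sum_{n\ge1}\exp\left(-c_0(n-1)+n\kappa_s+\tfrac12\operatorname{tr}\Sigma+n\mathcal G+\sqrt{\operatorname{tr}\Sigma}\right)<\infty.\tag{10}$$

The measure $\Psi\gamma$ is the least measure dominating all $e^{-c_0\|u\|_*}\gamma_u$, $u\in V$. By the triangle inequality, its shift by $v\in V$ is at most $e^{c_0\|v\|_*}\Psi\gamma$.

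Let $b/c_0$ have law proportional to $\Psi\gamma$. Then (6) holds on $V$. Testing against nonnegative bounded continuous functions and passing to the limit gives the factor $e^{|c|}$ for every shift $cK_x$. Iteration gives (6) in general, and (10) gives the exponential moment. □

## 4. Impossibility Analysis

In this section (4) is shown to be necessary. The idea is to add more and more random shifts to the noise. Each block $I_j$ on which the noise is small forces a drop in the information per shift when the number of shifts reaches $2^j$. Privacy bounds the sum of these drops.

Let $v$ be a random vector. For a finitely valued vector $S$ independent of $v$, write $\mathcal I(S)=I(S;v+S)$, where $I(\cdot\,;\cdot)$ is mutual information. If $S,S',v$ are independent and $Y=v+S+S'$, the chain rule gives

$$\mathcal I(S+S')=\mathcal I(S)+I(S';Y)=\mathcal I(S)+\mathcal I(S')-I(S;S'\mid Y).\tag{11}$$

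So $\mathcal I$ is monotone and subadditive on independent sums, as in the entropy theory of random walks [20]. For finitely valued i.i.d. vectors $\xi_i$ independent of $v$, put $F(n)=\mathcal I(\xi_1+\dots+\xi_n)$. Let $c_B=1/(256B)$.

**Lemma 3** *Let $n$ be even, and let $\Pi$ be a linear map into $\mathbb R^n$. Assume that $|\Pi\xi_1|^2\le2Bn$, and that $\mathbb E\operatorname{dist}^2(\Pi\xi_1-\Pi\xi_2,E)\ge n/2$ for every subspace $E$ of dimension less than $n/2$. Then*

$$\frac{F(n/2)}{n/2}-\frac{F(n)}n\ge c_B\Pr\left\{|\Pi v|\le\frac n{16}\right\}-\frac1n.\tag{12}$$

*Proof.* Let $S=\sum_{i\le n/2}\xi_i$, let $S'=\sum_{i\le n/2}\xi_i'$ be an independent copy, and put $Y=v+S+S'$. By (11), the left side of (12) is $I(S;S'\mid Y)/n$.

Draw $\tilde S$ afresh from the law of $S'$ given $Y$. Then $I(S;S'\mid Y)$ is the relative entropy of $(Y,S,S')$ with respect to $(Y,S,\tilde S)$. Data processing to a single event gives

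$$I(S;S'\mid Y)\ge\Pr\{|\Pi v|\le n/16\}\ln\frac1\pi-\ln2,\qquad\pi=\Pr\{|\Pi(Y-S-\tilde S)|\le n/16\}.$$

It remains to prove $\pi\le e^{-c_Bn}$.

Condition on $v$, $\tilde S$ and the unordered pairs $\{\xi_i,\xi_i'\}$. This fixes $Y$, and

$$\Pi(Y-S-\tilde S)=w+\sum_i\chi_id_i.$$

Here $w$ is fixed, $d_i$ is $\Pi(\xi_i-\xi_i')$ up to sign, and the $\chi_i\in\{0,1\}$ are independent fair bits.

Let $r_i$ be the distance from $d_i$ to the span of $d_1,\dots,d_{i-1}$, so that $r_i^2\le8Bn$. When $r_i>0$, the coordinate of the above vector in the corresponding Gram–Schmidt direction is $\chi_ir_i$ plus a function of the later bits. For at least one value of $\chi_i$, its modulus is at least $r_i/2$. Averaging over $\chi_1,\chi_2,\dots$ in this order,

$$\mathbb E_\chi\exp\left(-\frac{|w+\sum\chi_id_i|^2}{2Bn}\right)\le\prod_i\frac{1+e^{-r_i^2/(8Bn)}}2\le\prod_i\left(1-\frac{r_i^2}{32Bn}\right).$$

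Given the earlier pairs, $r_i^2$ has mean at least $n/2$. So the last product has expectation at most $e^{-n/(128B)}$. By Markov's inequality,

$$\pi\le e^{n/(512B)-n/(128B)}\le e^{-c_Bn}.\qquad\square$$

From now on, $x$ is a random point of a finite probability space $\Omega$ whose points have positive mass, and $\Phi$ maps $\Omega$ into a Euclidean space.

**Lemma 4** *Let $q,q'$ be positive probability densities, and let $\alpha,\beta$ be bounded measurable functions with*

$$\ln\frac{q(v)}{q'(v+\Phi(x))}\le\alpha(x)+\beta(v)\quad\text{for all }x,v.$$

*If $v\sim q$ is independent of $x$, then $\mathcal I(\tau\Phi(x))\le\tau(\mathbb E\alpha+\mathbb E\beta)$ for every integer $\tau\ge1$.*

*Proof.* Let $Y_i=v+i\Phi(x)$ have density $q_i$, and define $q_i'$ in the same way from $q'$. For a fixed $x_0\in\Omega$, Jensen's inequality gives

$$\frac{q_i'(Y_i+\Phi(x_0))}{q_i(Y_i)}=\mathbb E\left[\frac{q'(v+\Phi(x_0))}{q(v)}\,\Big|\,Y_i\right]\ge e^{-\alpha(x_0)-\mathbb E[\beta(v)\mid Y_i]}.$$

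This holds for every $x_0$, so $x$ may be substituted in the two outer expressions. Since $\mathcal I(i\Phi(x))=\mathbb E\ln(q(v)/q_i(Y_i))$, its increment from $i$ to $i+1$ is

$$\mathbb E\ln\frac{q_i(Y_i)}{q_{i+1}(Y_{i+1})}\le\mathbb E\alpha+\mathbb E\beta+\mathbb E\ln\frac{q_i'(Y_{i+1})}{q_{i+1}(Y_{i+1})}\le\mathbb E\alpha+\mathbb E\beta.$$

Summing over $0\le i<\tau$ proves the lemma. □

Lemmas 3 and 4 handle one amplitude $\tau$ at a time. The exact criterion requires different amplitudes on different groups of blocks, and their privacy costs must be shown to add.

**Definition 3** *A positive probability density $p$ is $\epsilon$-regular for $\Phi$ if $\ln p$ is Lipschitz and changes by at most $\epsilon$ under each shift $\Phi(x)$. A budget for $p$ is a pair $(\alpha,\beta)$ of bounded measurable functions with*

$$\ln\frac{p(\omega)}{p(\omega+\Phi(x))}\le\alpha(x)+\beta(\omega)\quad\text{for all }x,\omega.$$

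A zero-dimensional space is allowed. In that case the budget condition reads $\alpha+\beta\ge0$.

**Lemma 5** *Let $\Phi=(\Phi',\Phi'')$, where $\Phi'$ takes at most $N$ values, $N\ge2$. Let $\omega=(u,v)$ have an $\epsilon$-regular density $p$ with budget $(\alpha,\beta)$, where $\epsilon\ge1$. Fix integers $\tau\ge1$ and $n\ge N^6$, and define $F$ from $v$ and $\xi_i=\tau\Phi''(x_i)$. Let $\Gamma$ be a bounded measurable function of $u$.*

*Then there is a density $p'$ which is $(1+2/N)\epsilon$-regular for $\Phi'$ and has a budget $(\alpha',\beta')$ with*

$$\mathbb E\alpha'+\mathbb E_{p'}(\beta'-\Gamma)\le\mathbb E\alpha+\mathbb E_p(\beta-\Gamma)-\frac{F(n)}{n\tau}+\frac{10\epsilon}N.\tag{13}$$

*Proof.* Let $Q$ run over the level sets of $\Phi'$, and put $\ell=N^4$. Let $U_Q,U_Q'$ be independent sums, each of $\ell$ independent copies of $\tau\Phi''(x)$ with $x$ conditioned on $Q$. Define

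$$\Lambda_Q^p(u,v)=\frac1{\ell\tau}\,\mathbb E_{U_Q}\ln\frac{p(u,v)}{\mathbb E_{U_Q'}\,p(u,v+U_Q-U_Q')}.\tag{14}$$

Since $\Phi'$ is constant on $Q$, the vector $(0,U_Q-U_Q')$ is a sum of $2\ell\tau$ shifts $\pm\Phi(x)$. Three facts follow.

1. There holds $|\Lambda_Q^p|\le2\epsilon$, and a shift $\Phi(x)$ changes $\Lambda_Q^p$ by at most $2\epsilon/\ell$.
2. If $\ln(\tilde p/p)$ changes by at most $\zeta$ under each shift, then $|\Lambda_Q^{\tilde p}-\Lambda_Q^p|\le2\zeta$.
3. The mean of $\ell\tau\Lambda_Q^p$ given $u$ is $I(U_Q;v+U_Q)$, computed under $p(\cdot\mid u)$.

*Conditioning.* Let $W_Q$ be $\Lambda_Q^p(\omega)$ plus an independent Laplace variable of scale $N^{-2}$. Given $W=w$, the density of $\omega$ is

$$p_w\propto p\,e^{-N^2\Delta_w},\qquad\Delta_w=\sum_Q|w_Q-\Lambda_Q^p|.$$

By fact 1, a shift changes $N^2\Delta_w$ by at most $\zeta:=2\epsilon/N$. Hence $p_w$ has budget $(\alpha+\zeta,\beta)$. Both $p_w$ and its $u$-marginal $p_w'$ are $(\epsilon+\zeta)$-regular.

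*A budget for the marginal.* Fix $u$ and $Q$, and put $u^+=u+\Phi'(Q)$, $q=p_w(\cdot\mid u)$ and $q'=p_w(\cdot\mid u^+)$. For $x\in Q$,

$$\ln\frac{q(v)}{q'(v+\Phi''(x))}\le\alpha(x)+\zeta+\beta(u,v)-\ln\frac{p_w'(u)}{p_w'(u^+)}.$$

Fact 3, subadditivity and Lemma 4 on $Q$ therefore give

$$\mathbb E_q\Lambda_Q^{p_w}\le\mathbb E[\alpha\mid Q]+\zeta+\mathbb E_q\beta-\ln\frac{p_w'(u)}{p_w'(u^+)}.$$

By fact 2, $\Lambda_Q^{p_w}\ge w_Q-\Delta_w-2\zeta$. So $p_w'$ has the budget

$$\alpha_w'(x)=\mathbb E[\alpha\mid Q]+3\zeta-w_Q\quad(x\in Q),\qquad\beta_w'(u)=\mathbb E_{p_w}[\beta+\Delta_w\mid u].$$

With these choices, the left side of (13) has mean over $W$ at most

$$\mathbb E\alpha+\mathbb E_p(\beta-\Gamma)+3\zeta+\frac1N-\sum_Q\Pr(Q)\,\mathbb E_p\Lambda_Q^p.\tag{15}$$

*The gain.* Since $U_Q$ is independent of $u$, facts 1 and 3 give

$$\mathcal I(U_Q)\le I(U_Q;v+U_Q\mid u)=\ell\tau\,\mathbb E_p\Lambda_Q^p\le2\epsilon\ell\tau.$$

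Let $n_Q$ count the points $x_1,\dots,x_n$ lying in $Q$. These counts have entropy at most $N\ln(n+1)$. Given the counts, (11) bounds the information by $\sum_Q\lceil n_Q/\ell\rceil\,\mathcal I(U_Q)$. Thus

$$\frac{F(n)}{n\tau}\le\sum_Q\Pr(Q)\,\mathbb E_p\Lambda_Q^p+\frac{N\ln(n+1)}n+\frac{2\epsilon N\ell}n.$$

The last two terms total at most $3\epsilon/N$. So (15) is at most the right side of (13), and some value of $w$ satisfies (13). □

The main result can now be proved.

**Theorem 2** *Under (A1)–(A3), the following are equivalent.*

*(a) Condition (4) holds. For $\mathcal H_K$ this is $\sum_k(\sigma_k/k)^{1/3}<\infty$.*

*(b) An admissible random element of $\mathcal H^s$ exists.*

*(c) For some $t\ge1$, some $\epsilon<\infty$ and some random element $b_t$ of $\mathcal H^s$, algorithm (3) satisfies (2) for samples differing only in the last label.*

*(d) There are $\epsilon,R<\infty$ and, for every $n$, an $\epsilon$-differentially private algorithm $A_n$ of arbitrary form such that, for all $z\in Z^n$,*

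$$\Pr\left\{\Big\|A_n(z)-\frac1n\sum_{i=1}^ny_iK_{x_i}\Big\|_s\le\frac Rn\right\}\ge\frac34.$$

*Proof.* Theorem 1 gives (a)⇒(b), and Lemma 1 gives (b)⇒(c). Changing the last label from $0$ to $y$ moves $f_t$ by $\eta_{t-1}yK_{x_{t-1}}$. So under (c), the algorithm $n^{-1}(\sum_iy_iK_{x_i}+b_t/\eta_{t-1})$ is $2\epsilon$-differentially private, which gives (d). It remains to prove (d)⇒(a).

*Discretization.* Put $L_m=(8D)^m$ and $N_m=2^{DL_m}$ for $m\ge0$, so that $\sum_m1/N_m\le1$. For $m\ge1$, group $m$ consists of the blocks $I_j$ with $L_m\le j<2L_m$. Fix $J$ and keep only the coordinates in groups $1,\dots,J$.

Choose a representative in each cell of each partition. For $k$ in group $m$, let $\Phi_k(x)$ be the value of $\phi_k$ at the representative of the $\mathcal P_{L_m}$-cell of $x$. Then $|\Phi_k-\phi_k|\le k^{-2}$, and the first $m$ groups of $\Phi$ together take at most $N_m$ values. Let $\Omega$ consist of the representatives of the $\mathcal P_{L_J}$-cells of positive measure, weighted by the $\mu$-measures of their cells.

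*Reduction to additive noise.* This is a symmetrization as in [10]. Draw $h\in\mathbb Z^\Omega$ with probability proportional to $e^{-\|h\|_1}$. Let the sample $z(h)$ contain $T$ copies of each $x\in\Omega$. The first $\min(|h_x|,T)$ copies have label $M\operatorname{sgn}h_x$, and the others have label $0$. With $n=T\,\#\Omega$, put

$$b=\frac nMA_n(z(h))-\sum_{x\in\Omega}h_xK_x.$$

Changing one $h_x$ by one alters at most one label, and alters the probability of $h$ by at most a factor $e$. Reindexing the sum over $h$ gives

$$\Pr\{b\pm K_x\in\mathcal O\}\le e^{\epsilon+1}\Pr\{b\in\mathcal O\},\qquad x\in\Omega.$$

For large $T$ there also holds $\Pr\{\|b\|_s\le R/M\}\ge1/2$.

Let $\omega_k$ be the $k$-th coordinate of $b$ divided by $a_k$, plus an independent standard Laplace variable. The logarithm of the density $p$ of $\omega$ is $1$-Lipschitz in the $\ell_1$ norm. Since $\sum_{k\ge2}k^{-2}\le1$, the density $p$ is $\epsilon_0$-regular for $\Phi$ with $\epsilon_0=\epsilon+2$. By Markov's inequality and independence,

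$$\Pr\left\{\sum_ka_k^2\omega_k^2\le R_1^2\right\}\ge\frac14,\qquad R_1=\frac RM+2\Big(\sum_{k\ge1}a_k^2\Big)^{1/2}<\infty.\tag{16}$$

Neither $\epsilon_0$ nor $R_1$ depends on $J$.

*The cost of one group.* Fix integers $\tau_m\ge1$ and set

$$\Gamma_m(\omega)=\frac{c_B}{\tau_m}\,\#\left\{L_m\le j<2L_m:\ |\omega_{I_j}|\le\frac{\tau_m2^j}{16}\right\}.$$

Consider a block $I_j$ in group $m$, of size $n=2^j\ge256$. Under $\mu$, the vector $\phi=(\phi_k)_{k\in I_j}$ has covariance $\mathrm{Id}-\bar\phi\bar\phi^{\mathsf T}$, where $|\bar\phi|\le1$ by Bessel's inequality. So for independent $x,x'$ and $\dim E<n/2$,

$$\mathbb E\operatorname{dist}^2(\phi(x)-\phi(x'),E)\ge2(n-\dim E-1)\ge n.$$

With $\Phi_{I_j}$ in place of $\phi$, this expectation is at least $(\sqrt n-2)^2\ge n/2$. Also $|\Phi_{I_j}|^2\le2Bn$ by (A1).

Let $v$ be group $m$ of $\omega$, and let $\xi_i$ be group $m$ of $\tau_m\Phi(x_i)$. Lemma 3 applies with $\Pi v=v_{I_j}/\tau_m$. Summing (12) over the blocks of the group gives, for *any* law of $\omega$,

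$$\frac{F(n_m)}{n_m\tau_m}\ge\mathbb E\Gamma_m-2^{1-L_m},\qquad n_m=2^{L_m-1}\ge N_{m-1}^6.\tag{17}$$

*Adding the costs.* Start from $p$ with the budget $(\epsilon_0,0)$. Remove groups $m=J,J-1,\dots,1$ in turn by Lemma 5, taking $N=N_{m-1}$, $n=n_m$, $\tau=\tau_m$ and $\Gamma=\sum_{i<m}\Gamma_i$. All the resulting densities are $e^2\epsilon_0$-regular.

Let $\mathcal E_m$ be the value of $\mathbb E\alpha+\mathbb E(\beta-\sum_{i\le m}\Gamma_i)$ when $m$ groups remain. By (13) and (17),

$$\mathcal E_{m-1}\le\mathcal E_m+\frac{10e^2\epsilon_0}{N_{m-1}}+2^{1-L_m}.$$

Since $\mathcal E_0\ge0$, it follows that

$$\sum_{m\le J}\mathbb E_p\Gamma_m\le80\epsilon_0.\tag{18}$$

*Choice of amplitudes.* Put $\underline a_j=\min\{1,\min_{k\le2^j}ka_k\}$ and $\tau_m=\lceil\underline a_{2L_m}^{-2/3}\rceil$. A block of group $m$ that is not counted in $\Gamma_m$ contributes at least

$$\frac{\underline a_{2L_m}^2\tau_m^2}{1024}\ge\frac1{1024\,\tau_m}$$

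to $\sum a_k^2\omega_k^2$. So on the event in (16),

$$\sum_{m\le J}\Gamma_m\ge c_B\left(\sum_{m\le J}\frac{L_m}{\tau_m}-1024R_1^2\right).$$

Since the $\Gamma_m$ are nonnegative, (18) bounds $\sum_{m\le J}L_m/\tau_m$ independently of $J$. Hence $\sum_mL_m\underline a_{2L_m}^{2/3}<\infty$, and monotonicity gives $\sum_j\underline a_j^{2/3}<\infty$.

In particular $\inf_kka_k=0$, so the monotone sequence in (A3) is nonincreasing. Then $ka_k\le C\underline a_j$ for $k\in I_j$, and (4) follows. □

The implications (b)⇒(c)⇒(d) hold for every Mercer kernel. This allows the criterion to be transferred to kernels whose eigenfunctions are unknown.

**Corollary 1** *Let $X$ have nonempty interior, and take $s=1$. For the Matérn kernel of smoothness $\nu$, each of (b), (c), (d) holds if and only if $\nu>d/2$. They hold for the Gaussian kernel, and fail for $e^{-|x-x'|}$ in every dimension.*

*Proof.* If $\mathcal H_{K'}\subset\mathcal H_K$, the inclusion is bounded and its adjoint maps $K_x$ to $K_x'$. So (b) and (d) pass from $K$ to $K'$. By restricting functions, they also pass to compact subsets of $X$.

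The periodic Sobolev kernel of order $\nu+d/2$ on a cube satisfies (A1)–(A3) with $\sigma_k\asymp k^{-1-2\nu/d}$. For this kernel, (4) means $\nu>d/2$.

The Matérn space is the restriction of $H^{\nu+d/2}(\mathbb R^d)$ to $X$. By a smooth cutoff, it equals the restriction of the periodic space of a large cube around $X$, which gives (b) for $\nu>d/2$. Its restriction to a small cube inside $X$ contains the periodic space of that cube, which excludes (d) for $\nu\le d/2$.

Finally, the Gaussian space lies in every Matérn space, and $e^{-|x-x'|}$ has $\nu=1/2$. □

**Corollary 2** *For $1<c\le3/2$, consider the Mercer kernel*

$$K(x,x')=\sum_{n\ge2}\frac{\cos2\pi n(x-x')}{n\ln^cn},\qquad x,x'\in[0,1].$$

*No random element $b_t$ of $L^2[0,1]$, and in particular no random continuous function, makes (3) $\epsilon$-differentially private for any finite $\epsilon$. For $c>3/2$ a suitable element of $L^2[0,1]$ exists.*

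*Proof.* Projecting the output onto $\mathcal H^0$ preserves privacy. Apply Theorem 2 with $s=0$ and $ka_k\asymp\ln^{-c}(k+1)$. □

In contrast, the Gaussian process with covariance $K$ always lies in $L^2_\mu$ and gives approximate privacy [5].

The criterion also resolves logarithmic borderlines in several variables. On the $d$-dimensional torus, take Fourier coefficients $\bar n^{-2}\ln^{-c}(1+\bar n)$, where $\bar n=\prod_i(1+|n_i|)$ and $c\ge0$. Then $\sigma_k\asymp k^{-2}\ln^{2d-2-c}(k+1)$, so a perturbation in $\mathcal H_K$ exists exactly when $c>2d+1$.

Assumption (A1) cannot be omitted. Let $X=\{0\}\cup\{1/k:k\ge1\}$. Let $K$ vanish except at the points $(1/k,1/k)$, and let both $K(1/k,1/k)$ and $\mu\{1/k\}$ be proportional to $k^{-1}\ln^{-3/2}(k+1)$. For $s=1$, (A2) and (A3) hold and (4) fails. Yet the series $\sum_k\zeta_kK_{1/k}$, with independent standard Laplace $\zeta_k$, converges in $\mathcal H_K$ and satisfies (6).

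## 5. Error Analysis

In this section the sample is drawn independently from a distribution $\rho$ on $Z$ with regression function $f_\rho$. The marginal $\rho_X$ is assumed to have support $X$, and the integral operator $L_K$ on $L^2_{\rho_X}$ is assumed to be injective. For $b_t=(C_t/\epsilon)b$, the error decomposes as

$$\|f_{t,\mathcal A}-f_\rho\|_K\le\|f_t-f_\rho\|_K+\frac{C_t}\epsilon\|b\|_K.\tag{19}$$

The first term is bounded by Theorem B of Tarrès and Yao [2], taken with their $a=1$ and the time index shifted by one.

**Lemma 6** *Let $f_\rho\in L_K^r(L^2_{\rho_X})$ with $1/2<r\le3/2$, and let $\theta=2r/(2r+1)$. Then with probability at least $1-\delta$,*

$$\|f_t-f_\rho\|_K\le Ct^{-(\theta-1/2)}\ln(2/\delta),$$

*where $C$ does not depend on $t$ or $\delta$.*

For the second term, the exponential moment of an admissible $b$ gives $\|b\|_K\le C\ln(2/\delta)$ with probability at least $1-\delta$. Using both bounds at level $\delta/2$ in (19), together with Lemma 1, yields the following result.

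**Theorem 3** *Let $b$ be admissible in $\mathcal H_K$, as provided by Theorem 1 or Corollary 1, and assume the conditions of Lemma 6. Then algorithm (3) with $b_t=(C_t/\epsilon)b$ is $\epsilon$-differentially private, and with confidence $1-\delta$,*

$$\|f_{t,\mathcal A}-f_\rho\|_K\le C\left(\frac1{t^{\theta-1/2}}+\frac1{\epsilon\,t^{2\theta-1}}\right)\ln\frac4\delta,\tag{20}$$

*where $C$ does not depend on $t$, $\epsilon$ or $\delta$.*

## 6. Conclusion

Under (A1)–(A3), kernel online learning can be made purely private by a perturbation in $\mathcal H_K$ exactly when $\sum_k(\sigma_k/k)^{1/3}$ converges (Theorem 2). When it diverges, no such perturbation protects even the last label. When it converges, one distribution protects every sample point at the noise scale proposed in [3]. Under a source condition, the privacy term is then of lower order, and the logarithmic confidence bound asked for in [3] holds (Theorem 3). A criterion for all Mercer kernels, and an efficient sampler for the envelope (9), remain open.
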